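# Thresholds and Hardness for Influencing a Biased Ranking under Quadratic Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A data source that favors some tuples may rank its results in the same way whatever the user asks. Aryal, Termehchy, and Winslett modeled this situation as a game and proposed a test for whether queries can influence the results. Their test examines two intents and two interpretations, and we show that it can fail when more intents are possible. We study the question for strict rankings of $n$ tuples with quadratic utilities and arbitrary biases. Under the uniform prior, influence with two queries is possible exactly when two tuples have biases within $(n+1)/3$ of each other. For any number of queries under the same prior, we give an index of the biases, computable in $O(n\log n)$ time, that determines influence up to an absolute constant factor. When the prior is given as a list of intents, deciding influence is strongly NP-complete, and the user's best equilibrium gain is NP-hard to approximate within any factor.

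## 1 Introduction

A shopping website earns more from some products than from others, so it has a reason to move them up its result lists. It also needs to keep its users, so it has a reason to listen to their queries. Users who know this choose their queries strategically, and the website reads those queries strategically. Aryal, Termehchy, and Winslett [1] formalized this interaction as a cheap-talk game [7]. Their first question is whether the interaction is *influential*, that is, whether it has an equilibrium in which the result depends on the query.

Theorem 3.1 of [1] answers this question by looking for two intents and two interpretations on which the parties agree. Its proof analyzes the game restricted to those four objects. In the full game, other intents can submit the same queries, and this changes what the data source learns from them.

**Example 1.1.** A website ranks 101 products, and all rankings are equally likely to be the user's intent. Utilities are quadratic, and the biases of the products are evenly spaced, $g$ positions apart. The test of [1] is satisfied for every $g\le100$. Our results show that two queries give influence only for $g\le 34$. With more queries, influence is still possible at $g=80$. For $g\ge95$, the website ignores the user in every equilibrium.

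We therefore need to know when two queries suffice, how much additional queries help, and whether an efficient test exists for every prior. Unless stated otherwise, our results concern strict rankings and the quadratic utilities of [1]. They allow both parties to randomize.

- We characterize influence with two equally likely queries for a class of symmetric interactions that is not limited to quadratic utilities. For quadratic utilities and the uniform prior, we obtain the exact threshold $(n+1)/3$ for all two-query equilibria (Section 3.1).
- Our main result covers any number of queries under the uniform prior. We define an index $\Lambda(b)$ of the bias vector $b$. The interaction is influential if $\Lambda(b)\ge2$ and non-influential if $\Lambda(b)\le\delta$, where $\delta>0$ is an absolute constant (Section 3.2).
- For priors given as lists, we prove that deciding influence is strongly NP-complete, even if each intent is as likely as its reversal. Unless P = NP, no polynomial-time test can replace the one in [1] for all such priors (Section 4).

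## 2 Framework

### 2.1 Intents, Interpretations, and Utilities

We use the framework of [1] on a fixed set of tuples $1,\dots,n$, where $n\ge2$. A *ranking* is a vector whose $e$-th entry is the position of tuple $e$. Rankings have no ties or omissions, so they are permutations of $(1,\dots,n)$. The user's *intent* $\tau$ is a ranking drawn from a commonly known prior $\pi$. The data source returns a ranking $\beta$, its *interpretation*.

**Utility functions.** Given biases $b\in\mathbb R^n$, the utilities of the user and the data source are
$$U^r(\tau,\beta)=-\sum_e(\tau_e-\beta_e)^2,\qquad U^s(\tau,\beta)=-\sum_e(\tau_e-\beta_e-b_e)^2 .$$
These are the additive, supermodular utilities used in the algorithms and experiments of [1].

**Gaps.** Number the tuples so that $b_1\ge\dots\ge b_n$, and call $\iota=(1,\dots,n)$ the *default ranking*. For $1\le i<n$, let
$$g_i=b_i-b_{i+1},\qquad D_i=D_i(\tau)=\tau_i-\tau_{i+1}.$$
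The *gap* $g_i$ measures how strongly the data source favors tuple $i$ over tuple $i+1$. The number $D_i$ measures how strongly the user wants the opposite order.

### 2.2 Strategies and Equilibria

Queries are costless and come from a finite set, which we take to be as large as needed. The user submits $q$ with probability $P^r(q\mid\tau)$, and the data source responds with $\beta$ with probability $P^s(\beta\mid q)$. A query is *used* if it has positive probability.

The strategies form an *equilibrium* if each intent submits only queries that maximize its expected utility, and each response to a used query maximizes the data source's posterior expected utility. In our constructions, unused queries receive the response of a fixed used query.

For a ranking $\beta$, put $y_i(\beta)=\sum_{e\le i}(\beta_e-e)$ for $1\le i<n$, and $y_0=y_n=0$. The vector $y(\beta)$ is nonnegative and vanishes only at $\beta=\iota$. Let $y(q)$ be its mean under $P^s(\cdot\mid q)$.

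**Lemma 2.1.**

*(a) $U^r(\tau,\beta)-U^r(\tau,\iota)=2\,y(\beta)\cdot D$ and $U^s(\tau,\beta)-U^s(\tau,\iota)=2\,y(\beta)\cdot(D-g)$.*

*(b) A response to a used query $q$ is optimal if and only if it lists the tuples in nondecreasing order of their scores $\mathbb E[\tau_e\mid q]-b_e$.*

*(c) Suppose $b_e-b_{e+2}\ge n$ for all $e\le n-2$. Then every optimal response is obtained from $\iota$ by swapping disjoint pairs $\{i,i+1\}$. In equilibrium, $y_i(q)$ is the probability of swapping pair $i$ after the used query $q$, and $y_i(q)>0$ implies $\mathbb E[D_i\mid q]\ge g_i$.*

All proofs appear in Section 6.

## 3 Possibility of Influence

An equilibrium is **influential** if two used queries receive different distributions of responses. An interaction is influential if it has such an equilibrium.

**Problem 1.** *Given the prior and the utility functions, decide whether an influential equilibrium exists.*

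The condition in [1, Theorem 3.1] asks for intents $\tau\ne\tau'$ and interpretations $\beta\neq\beta'$ such that both parties weakly prefer $\beta$ at $\tau$ and $\beta'$ at $\tau'$. It suffices when these are the only intents and interpretations, but not in general.

**Example 3.1.** Let $n=3$ and $b=(9/2,3,0)$, with the uniform prior. Both parties prefer $\beta=(2,1,3)$ to $\iota$ at the intent $(3,1,2)$, and both prefer $\iota$ at the intent $\iota$. So the condition holds.

By Lemma 2.1, only $\beta$ and $\iota$ can be returned. If used queries gave $\beta$ different probabilities, those with the highest probability would be submitted by exactly the intents with $D_1>0$. But $\mathbb E[D_1\mid D_1>0]=4/3<g_1$, so $\beta$ cannot be optimal after all of these queries. The interaction is not influential.

### 3.1 Influence with Two Queries

Our first result holds for any finite sets of intents and interpretations and any utilities with the following symmetry.

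**Definition 3.2.** An interaction is **reversible** if

1. there is a prior-preserving involution $\tau\mapsto\bar\tau$ such that $U^r(\tau,\beta)+U^r(\bar\tau,\beta)$ does not depend on $\beta$, and
2. $U^s(\tau,\beta)=U^r(\tau,\beta)+B(\beta)+C(\tau)$ for some functions $B$ and $C$.

The quadratic interaction is reversible when each intent is as likely as its reversal $\bar\tau_e=n+1-\tau_e$. For such priors, the definition also covers the Kendall distance with an arbitrary bias $B$. It covers quadratic utilities for top-$k$ results as well, if omitted tuples receive one fixed position.

**Theorem 3.3.** *In a reversible interaction, let $\beta_0$ maximize $B$. There is an influential equilibrium with two equally likely queries if and only if some $\beta\ne\beta_0$ satisfies*
$$\mathbb E_{\tau\sim\pi}\bigl|U^r(\tau,\beta)-U^r(\tau,\beta_0)\bigr|\ \ge\ B(\beta_0)-B(\beta).\tag{1}$$
*For quadratic utilities over rankings, this holds if and only if $g_i\le\mathbb E|D_i|$ for some $i$.*

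Thus the bias must be covered by the user's average stake in the decision. One intent with a large stake is not enough. Under the uniform prior, we can drop the requirement that the queries be equally likely.

**Theorem 3.4.** *For quadratic utilities and the uniform prior, there is an influential equilibrium with two used queries if and only if $\min_i g_i\le(n+1)/3$.*

In this setting, Theorem 3.4 extends [1, Proposition 3.5], which requires all biases to be equal. Here one close pair suffices, whatever the other biases are. In particular, the interaction is influential whenever $b_1-b_n\le(n^2-1)/3$.

Only differences between biases matter for strict rankings. The bound on absolute biases in [1, Corollary 3.7] applies instead when each tuple's position can be chosen independently.

### 3.2 Detecting Influence with Any Number of Queries

If every gap exceeds $(n+1)/3$, merely preferring tuple $i+1$ to tuple $i$ does not persuade the data source to swap them. The user can do better by naming, among many pairs, the one she most wants swapped. Her choice is informative because she gives up the other swaps.

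Call $s_i=\max\{0,n-g_i\}$ the *slack* of pair $i$. Write the slacks in decreasing order as $s_{(1)}\ge\dots\ge s_{(n-1)}$, and define the **influence index**
$$\Lambda(b)=\max_{1\le k<n}\ \frac{\sqrt k\; s_{(k)}}{n}.$$

**Theorem 3.5.** *There is an absolute constant $\delta>0$ such that the following holds for quadratic utilities, the uniform prior, every $n\ge2$, and every $b\in\mathbb R^n$.*

*(a) If $\Lambda(b)\ge2$, the interaction is influential.*

*(b) If $\Lambda(b)\le\delta$, the data source returns $\iota$ with probability one in every equilibrium.*

Up to a constant factor, influence is therefore possible exactly when, for some $k$, there are $k$ pairs with slack at least $n/\sqrt k$. Part (b) is the harder direction, because a query may lead to a lottery over many simultaneous swaps whose slacks have very different sizes.

Our value of $\delta$ is very small, and we do not optimize it. The following necessary condition has an explicit constant.

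**Proposition 3.6.** *For quadratic utilities and the uniform prior, an influential interaction satisfies $\sum_i s_i^2\ge\frac49\,n(n-2)$.*

The constant $4/9$ is best possible: take one gap equal to $(n+1)/3$ and all others equal to $n$. The proposition does not imply Theorem 3.5(b). The slacks $s_{(k)}=\delta n/\sqrt k$ allow no influence, although $\sum_i s_i^2/n^2$ tends to infinity with $n$.

**Algorithm.** Sort the biases and the slacks. Report *influential* if $\min_i g_i\le(n+1)/3$ or $\Lambda(b)\ge2$. Report *non-influential* if $\Lambda(b)\le\delta$ or the inequality in Proposition 3.6 fails.

**Complexity and limitations.** The algorithm takes $O(n\log n)$ arithmetic operations and never enumerates intents. Every answer it gives is correct, but it may give no answer when $\delta<\Lambda(b)<2$. It tests for existence and does not in general compute the equilibrium.

## 4 Influential Strategies for General Priors

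A data source may estimate its prior from past interactions. We model this by a list of rankings, with repetitions allowed, from which the intent is drawn uniformly. The user's *gain* in an equilibrium is her expected utility minus her highest expected utility in a non-influential equilibrium.

**Problem 2.** *Given rational biases and a list of intents, find the largest gain that the user can obtain in equilibrium.*

**Theorem 4.1.** *For quadratic utilities and a prior given as a list, Problem 1 is strongly NP-complete. Even if each intent is as likely as its reversal, it is NP-hard to distinguish between the following cases.*

1. *There is an influential equilibrium in which both parties have strictly higher expected utility than in every non-influential equilibrium.*
2. *In every equilibrium, the data source returns $\iota$ with probability one.*

*Consequently, Problem 2 is NP-hard to approximate within any multiplicative factor.*

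The hardness proof in [1, Section 5.2] encodes Subset-Sum in a non-additive utility. For additive utilities, that paper optimizes efficiently over a restricted family of queries. Theorem 4.1 shows that, over unrestricted strategies, even the existence of influence is hard for the standard additive utilities. On the same inputs, Theorem 3.3 decides influence with two equally likely queries in polynomial time.

## 5 Related Work

**Conflicts of interest in data systems.** The framework, the utilities, and Problem 1 come from [1]. A subsequent paper by Aryal, Termehchy, Vakilian, and Winslett [2] treats learning with continuous actions. It characterizes influence in one dimension, proves influence for spherically symmetric priors, and shows that finding the user's optimal report is NP-hard. The uniform prior on rankings is not spherically symmetric, and under it large biases can eliminate influence.

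**Strategic communication.** Cheap talk originates with Crawford and Sobel [7]. Chakraborty and Harbaugh [5] show that rankings are credible under symmetry and complementarity conditions and survive small asymmetries. They also observe that, among many issues, some are close enough to be compared. Theorem 3.4 determines exactly how close they must be for two queries in our model. Levy and Razin [8] study limits on multidimensional communication under large conflicts.

The strategy of recommending the best of several options, which we use for Theorem 3.5(a), goes back to [5] and to Che, Dessein, and Kartik [6]. Our contribution is the resulting threshold and the proof that no equilibrium improves on it by more than a constant factor. The proof of Theorem 3.3 is a potential-function argument in the style of Monderer and Shapley [9].

**Complexity of cheap talk.** Babichenko, Talgam-Cohen, Xu, and Zabarnyi [3] prove that it is NP-complete to decide whether the sender, or the receiver, can do better than without communication. Their games have general payoff tables. Theorem 4.1 obtains hardness for fixed quadratic utilities that differ only by a bias vector, with a symmetric prior. Our NP-membership proof adapts their use of Carathéodory's theorem.

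## 6 Appendix

### 6.1 Proofs for Sections 2 and 3.1

**Proof of Lemma 2.1.** All rankings have the same Euclidean norm. Up to terms independent of $\beta$, the utilities are therefore $2\tau\cdot\beta$ and $2(\tau-b)\cdot\beta$. Since $\beta_e-e=y_e-y_{e-1}$, summation by parts gives (a). The rearrangement inequality gives (b).

For (c), posterior mean positions differ by at most $n-1$. So tuple $e$ has a strictly smaller score than tuple $f$ whenever $f\ge e+2$, and only adjacent pairs can be inverted. Two inverted pairs cannot overlap, since that would invert a nonadjacent pair. The remaining claims follow from (b) and the definition of $y$. ∎

**Proof of Theorem 3.3.** Put $u(\tau,\beta)=U^r(\tau,\beta)-U^r(\tau,\beta_0)$. Then $u(\bar\tau,\beta)=-u(\tau,\beta)$.

*Necessity.* Suppose (1) fails for every $\beta\ne\beta_0$. If a query $q$ has probability at least $1/2$, then for each such $\beta$,
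$$\mathbb E[u(\tau,\beta)\mid q]\le2\,\mathbb E\,u(\tau,\beta)_+=\mathbb E|u(\tau,\beta)|<B(\beta_0)-B(\beta).\tag{2}$$
So $\beta_0$ is the only optimal response to $q$. Two equally likely queries therefore receive the same response.

*Sufficiency.* Define
$$\Psi(\beta,\beta')=\mathbb E|u(\tau,\beta)-u(\tau,\beta')|+B(\beta)+B(\beta').$$
On the diagonal, $\Psi\le2B(\beta_0)$. By (1), $\Psi(\beta,\beta_0)\ge2B(\beta_0)$ for some $\beta\neq\beta_0$. Hence $\Psi$ has a maximizer $(\beta_+,\beta_-)$ with $\beta_+\ne\beta_-$.

Let $\chi(\tau)\in\{-1,0,1\}$ be the sign of $u(\tau,\beta_+)-u(\tau,\beta_-)$. The user submits $q_\pm$ with probability $(1\pm\chi(\tau))/2$, and the data source answers $q_\pm$ with $\beta_\pm$. The user is optimizing.

Both $\chi$ and $u$ are odd under the involution. So each query has probability $1/2$, and the data source's posterior utility from $\beta$ after $q_\pm$ is, up to a constant,
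$$V_\pm(\beta)=B(\beta)\pm\mathbb E[\chi(\tau)u(\tau,\beta)].$$
For all $\beta,\beta'$,
$$V_+(\beta)+V_-(\beta')\le\Psi(\beta,\beta')\le\Psi(\beta_+,\beta_-)=V_+(\beta_+)+V_-(\beta_-).$$
Taking $\beta'=\beta_-$, and then $\beta=\beta_+$, shows that both responses are optimal.

For quadratic utilities, take $B(\beta)=-2y(\beta)\cdot g$ and $\beta_0=\iota$. Condition (1) becomes $\mathbb E|y(\beta)\cdot D|\ge y(\beta)\cdot g$. Since $y(\beta)$ is nonnegative and nonzero, the triangle inequality gives $\mathbb E|D_i|\ge g_i$ for some $i$. Conversely, this inequality gives (1) for the ranking that swaps pair $i$. ∎

We next record three facts about the uniform prior. First,
$$\Pr(D_i=d)=\frac{n-|d|}{n(n-1)}\quad(0<|d|<n),\qquad\text{so}\qquad \mathbb E|D_i|=\frac{n+1}3 .$$
Second, if $\sum_e v_e=0$, then $v\cdot\tau$ is symmetric about zero and has variance $n(n+1)\|v\|_2^2/12$.

Third, we use a theorem of Pawlowski [10]. It states that if $n\ge3$ and $w\in\mathbb R^n$ has distinct coordinates with nonzero sum, then a hyperplane through the origin contains at most $2\lfloor n/2\rfloor(n-2)!$ permutations of $w$. Applying it to $w=\iota$ and using symmetry gives, for every $y\ne0$,
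$$\Pr(y\cdot D>0)\ \ge\ \frac12-\frac{\lfloor n/2\rfloor}{n(n-1)}\ \ge\ \frac{n-2}{2(n-1)}.\tag{3}$$

**Proof of Theorem 3.4.** Sufficiency follows from Theorem 3.3. For necessity, suppose all gaps exceed $(n+1)/3$ and an influential equilibrium uses two queries. By (2), a query with probability at least $1/2$ is answered with $\iota$. So the other query $q$ has probability $p<1/2$ and $y=y(q)\neq0$. It is submitted whenever $y\cdot D>0$ and never when $y\cdot D<0$.

It suffices to show that $y$ has only one nonzero entry. Since $D_i$ is symmetric and never zero, this gives $p=1/2$, a contradiction. For $n=2$ there is only one entry.

For $n\ge3$, the first inequality in (3) gives $p\ge1/3$ when $n=3,4$ and $p\ge2/5$ when $n\ge5$. In all cases $p\ge3n/(8(n+1))$. If $Y$ is symmetric and $\mathbb EY^2\le n(n+1)/3$, the Cauchy–Schwarz inequality gives
$$\mathbb E[Y\mid q]\le\sqrt{\mathbb E[Y_+^2]/p}\le\tfrac23(n+1).$$
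Taking $Y=\tau_e-\tau_f$ with $f\ge e+2$ shows that no optimal response to $q$ inverts a nonadjacent pair. Taking $Y=D_i+D_j$ with $i\neq j$ shows that at most one index satisfies $\mathbb E[D_i\mid q]\ge g_i$. Thus only one pair can be swapped, as required. ∎

### 6.2 Proofs for Section 3.2

We generate the uniform prior by drawing $W$ uniformly from $[0,1]^n$ and setting $\tau_e=|\{f:W_f\le W_e\}|$. Then $\mathbb E[W_e\mid\tau]=\tau_e/(n+1)$.

**Proof of Theorem 3.5(a).** By Theorem 3.4, we may assume that all gaps exceed $(n+1)/3$. Choose $k$ with $s_{(k)}\ge2n/\sqrt k$. All slacks are below $2n/3$, so $k\ge10$. Among the $k$ indices with the largest slacks, choose a set $S$ of $m\ge k/2\ge5$ indices of the same parity. The corresponding pairs are disjoint.

The user submits $q_i$ for an index $i\in S$ that maximizes $D_i$, breaking ties uniformly. The data source answers $q_i$ by swapping pair $i$ in $\iota$. The user is optimizing by Lemma 2.1(a), so it remains to check the data source.

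Let $M=\mathbb E\max_{j\in S}D_j$ and $h=\lceil\sqrt k\rceil$. Among the $h-1\le m$ indices $j\in S$ with the largest $W_j$, let $J$ have the smallest $W_{j+1}$. The index $J$ is a function of $\tau$. Independence and the means of uniform order statistics give
$$\mathbb E[1-W_J+W_{J+1}]=\frac h{2(m+1)}+\frac1h\le\frac h{k+2}+\frac1h\le\frac2{\sqrt k}.$$
The last inequality follows by convexity from the cases $h=\sqrt k$ and $h=\sqrt k+1$. Hence, for $i\in S$,
$$M\ge\mathbb ED_J\ge(n+1)(1-2/\sqrt k)>n-s_i=g_i.$$

Fix $i\in S$ and let $\mu_e=\mathbb E[\tau_e\mid q_i]-(n+1)/2$. Reversing $\tau$ and then exchanging the two positions in each selected pair preserves every $D_j$ with $j\in S$. So $\mu_j=-\mu_{j+1}$ for $j\in S$, and $\mu_e=0$ outside the selected pairs.

The selected pairs are exchangeable and $\mathbb E\sum_{j\in S}D_j=0$. Therefore $\mu_i=M/2$, and $\mu_j=-M/(2(m-1))$ for $j\in S\setminus\{i\}$. In particular, $|\mu_e|\le n/8$ for $e\notin\{i,i+1\}$.

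The scores increase strictly along the proposed response:

- Tuple $i+1$ has a smaller score than tuple $i$, because $M>g_i$.
- For the pairs $(i-1,i+1)$ and $(i,i+2)$, the means differ by at most $5n/8$ and the biases by more than $2n/3$.
- For all other consecutive tuples, the means differ by at most $n/4$ and the biases by more than $n/3$.

Lemma 2.1(b) completes the proof. ∎

**Proof of Theorem 3.5(b).** The user's choice does not change when $D$ is multiplied by a positive number. We construct a perturbation that nearly rescales the relevant coordinates of $D$ but gives a relative advantage to pairs with small slack. The user must then continue to request swaps of these pairs. However, the perturbed intents do not justify those swaps, and they are too likely under the prior for the data source to tolerate the requests.

Set $R=2^{40}$. Choose a sufficiently large absolute constant $K_0$, and then a sufficiently small $\delta$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $K_0$ or $\delta$.

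Suppose $\Lambda(b)\le\delta$ and some equilibrium does not always return $\iota$. All gaps are at least $(1-\delta)n$, so Lemma 2.1(c) applies. Draw $W$, $\tau$, and then $q\sim P^r(\cdot\mid\tau)$. Put
$$y=y(q),\qquad a_i=\mathbb Ey_i,\qquad A=\sum_ia_i>0,\qquad x_i=(1-W_i)+W_{i+1}.$$
If $y_i(q)>0$, then $g_i\le\mathbb E[D_i\mid q]\le n-1$. Thus $s_i\ge1$ and
$$\mathbb E[x_i\mid q]\le\frac{s_i+1}{n+1}\le\frac{2s_i}n.\tag{4}$$
In particular $n\ge1/\delta$, so we may assume that $n$ is large in terms of $K_0$.

*Step 1: choosing a scale.* Let $k_i$ be the place of $s_i$ in the decreasing order of slacks, with ties broken arbitrarily. Define labels
$$\kappa_i=K_0\min_j4^{|i-j|}k_j .$$
Then $K_0\le\kappa_i\le K_0k_i$, and adjacent labels differ by a factor of at most four. Moreover,
$$|\{i:\kappa_i\le t\}|\le\sum_{d\in\mathbb Z}\frac{t}{K_04^{|d|}}\le\frac{2t}{K_0}.\tag{5}$$
Put $\varepsilon=2\delta\sqrt{K_0}$. Since $s_i\le\delta n/\sqrt{k_i}$, (4) gives
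$$\mathbb E[y_ix_i]\le\varepsilon a_i/\sqrt{\kappa_i}.\tag{6}$$

Let $G(t)=\sum_{\kappa_i\ge t}a_i$. The function $t^{1/10}G(t)$ attains its maximum over $t>0$ at some label $K\in[K_0,K_0n]$. Write $G=G(K)>0$. From $G(t)\le(K/t)^{1/10}G$ we obtain
$$A\le K^{1/10}G,\qquad G(RK)\le G/16,\tag{7}$$
$$\sum_ia_i\min\{1,\kappa_i/K\}^{1/4}=\frac14\int_0^1G(Kt)\,t^{-3/4}\,dt\le\frac53G.\tag{8}$$

Set $\rho=K^{-1/2}$ and $\eta=K^{-1/8}$. Let $H$ be the union of the pairs $\{i,i+1\}$ with $\kappa_i\le\sqrt K$, and let $h_i=|\{i,i+1\}\cap H|$. Define $\sigma_i$ and $\omega_i$ as follows.

| Index $i$ | Label | $\sigma_i$ | $\omega_i$ |
|---|---|---|---|
| coarse | $\kappa_i<K$ | $\rho(1-h_i/2)$ | $0$ |
| middle | $K\le\kappa_i<RK$ | $\rho/2$ | $1/2$ |
| fine | $\kappa_i\ge RK$ | $0$ | $1$ |

If $h_i>0$, then $\kappa_i\le4\sqrt K<K$. So every index satisfies
$$\sigma_i+\rho h_i/2+\rho\omega_i=\rho.\tag{9}$$
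Call a coarse index *inner* if $\kappa_i\le\sqrt K/4$. An inner index and its neighbors have $h=2$ and $\sigma=0$. Finally, put
$$T_i=\rho\max\{1,K/\kappa_i\}^{3/4}.$$
If $i$ is not inner, then $\rho\le T_i\le3\eta$.

*Step 2: perturbing the intent.* For $0\le x\le1/4$, define $\varphi_i(x)\ge0$ by
$$\varphi_i(x)^2=x^2+\bigl(\sigma_i^2+2\sigma_i\min\{x,T_i\}\bigr)(1-16x^2),$$
and let $\varphi_i(x)=x$ for $x>1/4$. This is the identity when $\sigma_i=0$. The derivative of $\varphi_i^2$ with respect to $x^2$ is at least $1-48\sigma_iT_i>0$. Thus $\varphi_i$ increases from $\sigma_i$ to $1/4$ on $[0,1/4]$. For all $x\ge0$,
$$\max\{x,\sigma_i\}\le\varphi_i(x),\qquad0\le x+\sigma_i-\varphi_i(x)\le\sigma_ix/T_i.\tag{10}$$
The last inequality is immediate when $x\ge T_i$ or $\sigma_i=0$. Otherwise it follows from $(x+\sigma_i)^2-\varphi_i(x)^2\le32\sigma_ix^2(x+\sigma_i)$ and $32T_i^2\le1$.

*Move $i$* multiplies both $1-W_i$ and $W_{i+1}$ by $\varphi_i(x_i)/x_i$. It acts only on the triangle $x_i<1/4$, which it maps injectively into itself. Its Jacobian there is $d(\varphi_i^2)/d(x^2)$. Since $x_i+x_{i+1}\ge1$ throughout the cube, adjacent moves never both act, and the order of the moves is irrelevant.

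Apply all moves. Then apply $w\mapsto\frac12+(1-\rho)(w-\frac12)$ to each coordinate in $H$. Call the result $W'$. Every coordinate has changed by at most $2\rho$.

By (5), $\rho|H|\le4/K_0$, and the $j$-th smallest label is at least $jK_0/2$. Hence
$$\sum_i\sigma_iT_i\le\frac1K\left(\frac{2RK}{K_0}+\sum_{j\le2K/K_0}\Bigl(\frac{2K}{jK_0}\Bigr)^{3/4}\right)\le\frac{2R+8}{K_0}.$$
For large $K_0$, the density of $W'$ is therefore at most
$$(1-\rho)^{-|H|}\prod_i(1-48\sigma_iT_i)^{-1}\le2.$$
Define $\tau'$ and $x'$ from $W'$, draw $q'\sim P^r(\cdot\mid\tau')$, and put $y'=y(q')$. For every nonnegative function $f$,
$$\mathbb Ef(W',q')\le2\,\mathbb Ef(W,q).\tag{11}$$

*Step 3: using the data source's incentives.* Let $\Delta_i=(1-x_i')-(1-\rho)(1-x_i)$. For an inner index, both coordinates are only rescaled, so $\Delta_i=0=\rho\omega_i$. For every other index we claim
$$|\Delta_i-\rho\omega_i|=O(\rho x_i/T_i+\rho^2),\qquad x_i'\ge\max\{x_i/2,\sigma_i\}.\tag{12}$$

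If $x_i>1/2$, this holds because each coordinate moves by at most $2\rho$. If $x_i\le1/2$, neither neighboring move acts. After the moves, the two nonnegative summands of $x_i$ add up to $\varphi_i(x_i)\le1/2$. Rescaling a coordinate in $H$ increases its summand $\alpha$ by $\rho(1/2-\alpha)\ge0$. So $x_i'\ge\varphi_i(x_i)$ and
$$x_i'=\varphi_i(x_i)+\rho h_i/2+O(\rho x_i+\rho^2).$$
Now (9) and (10) give (12).

We have $1/(\sqrt{\kappa_i}\,T_i)\le\min\{1,\kappa_i/K\}^{1/4}$. By (6), (8), (11), and $x_i\le2x_i'$,
$$\sum_{i\text{ not inner}}\frac{\mathbb E[(y_i+y_i')x_i]}{T_i}\le5\varepsilon\sum_i\frac{a_i}{\sqrt{\kappa_i}\,T_i}=O(\varepsilon G).$$
For a middle index, $x_i'\ge\rho/2$, so (6) and (11) give
$$\omega_i\mathbb Ey_i'\le\mathbb E[y_i'x_i']/\rho\le2\varepsilon a_i.$$
By (7) and (11), the fine indices satisfy $\sum\mathbb Ey_i'\le G/8$. On the other hand, $\sum_i\omega_ia_i\ge G/2$. Combining these estimates with (12) yields
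$$\mathbb E[(y'-y)\cdot\Delta]\le\rho\left(-\tfrac38G+O(\varepsilon G+\rho A)\right).\tag{13}$$

*Step 4: returning to integer positions.* We show that, with probability at least $1-n^{-5}$, every $i$ satisfies
$$\frac{D_i(\tau')-(1-\rho)D_i(\tau)}n=\Delta_i+O(\rho\eta).\tag{14}$$

For $e\notin H$, the value $W_e'$ is obtained by applying only moves $e-1$ and $e$. Its density is therefore at most $1+O(\rho\eta)$, and $\Pr(W_e'\le t)=t+O(\rho\eta)$ for $t\in[0,1]$. For $e\in H$, the corresponding error is at most $2\rho$, and $|H|\le4\sqrt K/K_0\le4n\eta$.

Fix $t,t'\in[0,1]$ with $|t-t'|\le3\rho$, and let $\xi_e=\mathbf 1[W_e'\le t']-\mathbf 1[W_e\le t]$. By the preceding paragraph,
$$\sum_e\mathbb E\xi_e=n(t'-t)+O(n\rho\eta).$$
The variable $\xi_e$ vanishes unless $|W_e-t|\le5\rho$, so its variance is at most $10\rho$. It depends only on $W_{e-1},W_e,W_{e+1}$, so the variables in each residue class modulo three are independent. By Bernstein's inequality [4], $\sum_e\xi_e$ is within $n\rho\eta$ of its mean except with probability $6\exp(-\Omega(n\rho\eta^2))$. Here
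$$n\rho\eta^2=nK^{-3/4}\ge n^{1/4}K_0^{-3/4}.$$

Take a union bound over multiples $t,t'$ of $1/n$. Since $\sum_e\xi_e$ is monotone in each of $t,t'$ and $1/n\le\rho\eta$, the estimate extends simultaneously to all $t,t'$ with $|t-t'|\le2\rho$. Substituting $t=W_e$ and $t'=W_e'$ gives
$$\tau_e'-\tau_e=n(W_e'-W_e)+O(n\rho\eta).$$
Hoeffding's inequality [4] also gives $\tau_e=nW_e+O(n\eta)$ for all $e$, except with probability $2n\exp(-\Omega(n\eta^2))$. Adding $\rho$ times this estimate to the previous one proves (14). The total failure probability is below $n^{-5}$ for large $n$.

To control the exceptional event, let $y^*=y(q^*)$ for any used query $q^*$, and put $v_e=y_e^*-y_{e-1}^*$. The user's optimality gives $n\|y\|_1\ge(y^*\cdot D)_+$, and hence $nA\ge\frac12\mathbb E|v\cdot\tau|$. Because $\sum_ev_e=0$, exchanging the positions of the tuples with the largest and smallest $v_e$ changes $v\cdot\tau$ by at least $\|v\|_\infty$. So $\mathbb E|v\cdot\tau|\ge\|v\|_\infty/2$, and
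$$\|y^*\|_1\le n^2\|v\|_\infty\le4n^3A.$$
The error in (14) is always $O(1)$. Its inner product with $y'-y$ on the exceptional event therefore contributes $O(n^{-2}A)=O(\rho\eta A)$ in expectation.

*Step 5: using the user's incentives.* Each of $\tau$ and $\tau'$ could submit the other's query. Hence $(y'-y)\cdot D(\tau')\ge0\ge(y'-y)\cdot D(\tau)$. By (13), Step 4, and $\mathbb E(\|y\|_1+\|y'\|_1)\le3A$,
$$0\le\mathbb E\left[(y'-y)\cdot\frac{D(\tau')-(1-\rho)D(\tau)}n\right]\le\rho\left(-\tfrac38G+O(\varepsilon G+\eta A)\right).$$
By (7), $\eta A\le K_0^{-1/40}G$. The right side is negative when $K_0$ is large and $\varepsilon=2\delta\sqrt{K_0}$ is small, a contradiction. ∎

**Proof of Proposition 3.6.** We may assume $n\ge3$. Let $F_i$ be the event that the submitted query satisfies $\mathbb E[D_i\mid q]\ge g_i$. Every ranking other than $\iota$ inverts some pair $\{i,i+1\}$. So the response is $\iota$ outside $\bigcup_iF_i$.

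Some used query $q^*$ has $y(q^*)\ne0$. Intents with $y(q^*)\cdot D>0$ never submit a query that is always answered with $\iota$. By (3),
$$\sum_i\Pr(F_i)\ge\frac{n-2}{2(n-1)}.$$

Suppose $\Pr(F_i)>0$. The positive integer $X=n-D_i$ satisfies $\mathbb E[X\mid F_i]\le s_i$ and $\Pr(X=j)\le j/(n(n-1))$. With $t=3s_i/2$ and $J=\lfloor t\rfloor$,
$$\frac{s_i}2\Pr(F_i)\le\mathbb E(t-X)_+\le\frac{J(J+1)(3t-2J-1)}{6n(n-1)}\le\frac{t^3}{6n(n-1)},$$
where the last step is the AM–GM inequality. Thus $\Pr(F_i)\le9s_i^2/(8n(n-1))$. Summing over $i$ proves the claim. ∎

### 6.3 Proof for Section 4

**Proof of Theorem 4.1.**

**Membership in NP.** Suppose the list has $\ell$ distinct intents. In an influential equilibrium, choose used queries $q_1,q_2$ and a ranking $\beta$ with $P^s(\beta\mid q_1)>P^s(\beta\mid q_2)$.

The vectors $(\pi(\tau)P^r(q\mid\tau))_\tau$ sum to $\pi$. Keep those of $q_1$ and $q_2$. By Carathéodory's theorem, the sum of the others is a nonnegative combination of at most $\ell$ of them. This leaves at most $\ell+2$ used queries, with unchanged posteriors. For each query, keep the probability of $\beta$ and reduce the rest of the response to at most $n+1$ rankings from its support, preserving their total mass and mean. The result is still an influential equilibrium.

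The certificate lists $\beta$ and the supports of both strategies. Given these, the required conditions form two separate linear systems. The system for $P^r$ says that each listed query has positive probability and that its listed responses sort the posterior scores. The system for $P^s$ says that each intent's listed queries are optimal and that $P^s(\beta\mid q_1)>P^s(\beta\mid q_2)$. Both can be checked by linear programming.

**Reduction.** We reduce from Independent Set. The input is a graph with vertices $1,\dots,N$, an edge set $E$, and an integer $2\le k\le N-2$. Set
$$m=N+|E|,\qquad c=km+2,\qquad \lambda=\frac1{4Nc},\qquad\gamma_v=1+4Nc^2(k-1)+4cv .$$
Then
$$(k-1)c<\lambda(\gamma_v-1)\le(k-1)c+1.\tag{15}$$

Let $\deg^+(v)$ and $\deg^-(v)$ count the larger and smaller neighbors of $v$. We define weighted *types* $d\in\mathbb Z^N$, in which every unspecified entry is $d_w=1-\gamma_w$.

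- The type of vertex $v$ has weight $1$ and $d_v=\gamma_v+c\,(1-\deg^+(v)+2\deg^-(v))>0$.
- The type of edge $uv$, where $u<v$, has weight $1$, $d_u=\gamma_u+c$, and $d_v=\gamma_v-2c$. Note that $d_v>d_u>0$.
- The *shared* type is $(1,\dots,1)$ and has weight $\lambda$.
- The negative of each of these types is included with the same weight.

Call $z_v=d_v-\gamma_v$ the *excess* of a type at $v$. The *own types* of $v$ are its vertex type and the types of its incident edges. The definitions give three properties.

1. The excesses at $v$ of its own types sum to $c$, and the positive ones sum to at most $3Nc$.
2. Every other type has $z_v<0$. If such a type has $d_v>0$, then it is the shared type, or a negated vertex or edge type with $z_v=-1$.
3. Every type has $z_u+z_v<0$ for all $u\ne v$.

To realize the types as rankings, let $L$ be one more than the largest absolute value of an entry, and let $n=NL$. Divide the positions into $N$ blocks of length $L$. All entries are nonzero, so for each type we can place tuples $2v-1$ and $2v$ in block $v$ with $D_{2v-1}=d_v$. Fill the remaining positions arbitrarily, and realize each negated type by the reversed ranking. List each ranking a number of times equal to its weight divided by $\lambda$.

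Choose integer biases with $b_n=0$, $g_{2v-1}=\gamma_v$ for $v\le N$, and all other gaps equal to $n$. The instance and all its numbers are polynomially bounded, and the prior is invariant under reversal.

By Lemma 2.1(c), only the pairs $\{2v-1,2v\}$ can be swapped. We call this *swap $v$*. It adds $2d_v$ to the user's utility and $2z_v$ to the data source's utility. Since $\mathbb Ez_v=-\gamma_v<0$, every non-influential equilibrium returns $\iota$.

**Completeness.** Let $S$ be an independent set of size $k$. The data source answers $q_v$, for $v\in S$, with swap $v$, and answers $q_0$ with $\iota$. Each type submits a best query, and the shared type chooses uniformly among the $q_v$.

Since $S$ is independent, all own types of $v\in S$ submit $q_v$. By properties 1 and 2 and (15), the weighted excess at $v$ among the types submitting $q_v$ is at least
$$c-m-\frac{(k-1)c+1}k=\frac1k>0.$$
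By property 3, their weighted excess at every other vertex is negative. So swap $v$ is the unique optimal response to $q_v$.

The query $q_0$ is submitted by exactly the types whose entries on $S$ are all negative. Their excess at each $v\in S$ is negative. For $v\notin S$, choose another vertex $w\notin S$, which exists because $k\le N-2$. The vertex type of $w$ submits $q_0$ and has $z_v=1-2\gamma_v<-3Nc$. By properties 1 and 2, the weighted excess at $v$ is again negative. So $\iota$ is optimal after $q_0$.

This is an influential equilibrium. Relative to $\iota$, both parties gain strictly in expectation after each $q_v$ and lose nothing after $q_0$.

**Soundness.** Suppose some equilibrium does not always return $\iota$. By property 3, each used query gives positive probability to at most one swap. Let $p>0$ be the largest such probability. Call a used query *heavy for $v$* if it leads to swap $v$ with probability $p$.

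The shared type submits only heavy queries. Let $\theta_v$ be the probability that it submits one that is heavy for $v$, and let $S=\{v:\theta_v>0\}$.

Fix $v\in S$. The weighted excess at $v$, summed over all queries heavy for $v$, must be nonnegative. The vertex type of $v$ and the types of edges $uv$ with $u<v$ submit only these queries, because $d_v$ is their unique largest entry and is positive. The type of an edge $vw$ with $w>v$ contributes at most $c$. It contributes nothing if $w\in S$, because it then strictly prefers a query heavy for $w$. Properties 1 and 2 give
$$0\le c-c\,\bigl|\{w\in S:w>v,\ vw\in E\}\bigr|-\theta_v\lambda(\gamma_v-1).$$
Since $\theta_v>0$, the set in this inequality is empty. This holds for every $v\in S$, so $S$ is independent. By (15), the inequality also gives $\theta_v<1/(k-1)$. The numbers $\theta_v$ sum to one, so $|S|\ge k$.

Thus case 1 of the theorem holds if the graph has an independent set of size $k$, and case 2 holds otherwise. The user's largest gain is positive in the first case and zero in the second, so any multiplicative approximation distinguishes them. ∎
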